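# A short proof of the corrected dilation criterion for structural functional observability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Montanari, Duan, Aguirre and Motter stated that a network is structurally functionally observable exactly when every target node has a path to an output and lies in no minimal dilation set. This statement is false as printed, so it cannot be proved in that form. We prove that it becomes true, for every network with independent link weights and every target set, after two changes: the property is required for almost all weights, and dilations are taken in the network unrolled in time. The corrected criterion is equivalent to the linking criterion of Zhang, Fernando and Darouach. Our contribution is its proof, which consists of three short lemmas of linear algebra and rests on differentiating an unobservable state with respect to a link weight. It uses no earlier theorem on structured systems, matchings or flows. We also deduce that the printed conditions are always necessary for the generic property, and that they are sufficient under a rank condition satisfied by all generically diagonalizable systems.

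---

In a large dynamical network, one often wants to recover a few state variables from a few sensors, knowing which variables interact but not how strongly. When the whole state is wanted, Lin's theorem [1] settles the question: every node must have a path to an output, and no set of nodes may have a dilation. The main theorem of Montanari *et al.* [2, Supporting Information, Theorem 2] proposes an extension of this test to any set of target nodes.

The proof in [2] relies on an eigenvalue test for functional observability. Zhang, Fernando and Darouach [3] found that this test, valid for diagonalizable systems, is not sufficient in general (see also [4]). They redefined the structural property as a generic one and characterized it for all networks. They later gave simpler criteria for generically diagonalizable systems [5]. The dual problem of finding the fixed controllable subspace had been treated by Commault, van der Woude and Boukhobza [6]. The general characterizations build on the formulas of Hosoe [7] and Poljak [8] for the generic rank of the observability matrix, and those formulas carry most of the difficulty.

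This paper has three parts. First, a five-node example shows that the printed theorem has to be changed. Second, we prove a corrected theorem of the same form and generality directly from the definitions. Third, we deduce the necessity of the printed conditions, their sufficiency under a rank condition, and the linking criterion. Lin's theorem and Poljak's formula come out as consequences.

## Results

**Functional observability of structured systems.** Consider
$$\dot{\mathbf x}=A\mathbf x,\qquad \mathbf y=C\mathbf x,\qquad \mathbf z=F\mathbf x,$$
with $\mathbf x\in\mathbb R^n$. Let $\mathcal O$ be the matrix with block rows $C,CA,\dots,CA^{n-1}$. The triple $(A,C,F)$ is *functionally observable* if
$$\operatorname{rank}\begin{bmatrix}\mathcal O\\ F\end{bmatrix}=\operatorname{rank}\mathcal O,\tag{1}$$
that is, if $F$ vanishes on $\ker\mathcal O$.

In a *structured* triple, each entry is either zero or an independent free parameter. A *realization* assigns real values to the parameters. Following [3], we call the triple *structurally functionally observable* if (1) holds for almost all realizations.

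The *inference graph* $\mathcal G$ has state nodes $\mathcal X=\{x_1,\dots,x_n\}$ and output nodes $\mathcal S=\{y_1,\dots,y_q\}$. Index the rows of
$$M=\begin{bmatrix}A\\ C\end{bmatrix}$$
by $\mathcal X\cup\mathcal S$ and its columns by $\mathcal X$. There is a link $u\to v$ whenever $M_{vu}$ is a free parameter. The *target set* $\mathcal T\subseteq\mathcal X$ indexes the nonzero columns of $F$.

For a set $\mathcal V$ of state nodes, let $\Gamma(\mathcal V)$ be the set of nodes that receive a link from $\mathcal V$. We call $\mathcal V$ a *dilation set* if $|\Gamma(\mathcal V)|<|\mathcal V|$, and *minimal* if no proper subset is a dilation set. Let $\mathcal D$ be the union of the minimal dilation sets of $\mathcal G$. The *printed conditions* of [2] are that every target has a path to an output and that $\mathcal T\cap\mathcal D=\emptyset$.

**Failure of the printed criterion.** The definition in [2] asks for just one functionally observable realization, and it is asserted there that almost all realizations then have the property. The criterion fails under both readings.

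*Example 1 (the printed conditions are not sufficient).* Take the links
$$x_1\to x_3\to x_5\to y_1,\qquad x_2\to x_4\to x_5,$$
and let the two rows of $F$ select $x_1$ and $x_2$. The only minimal dilation set is $\{x_3,x_4\}$, so the printed conditions hold. Up to the common factor $c_{15}$, the only rows of $\mathcal O$ that can be nonzero are
$$(0,0,0,0,1),\qquad(0,0,a_{53},a_{54},0),\qquad(a_{53}a_{31},\,a_{54}a_{42},0,0,0).$$
The first two columns are dependent for every realization of $(A,C)$. Hence $\ker\mathcal O$ always contains a nonzero vector supported on $\mathcal T$, and (1) always fails.

*Example 2 (one realization does not decide the generic case).* Link $x_1$ to $x_4$, and link each of $x_2,x_3$ to both $x_4$ and $x_5$. Add $x_4\to y_1$ and $x_5\to y_2$. The target $x_1$ lies in the minimal dilation set $\{x_1,x_2,x_3\}$. Yet when all weights equal 1, the two rows of $CA$ differ by $(1,0,0,0,0)$, so (1) holds. Under the one-realization reading, the printed conditions are therefore not necessary either. We use the generic definition from now on.

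**Structural functional observability.** In Example 1, the signals from $x_1$ and $x_2$ cancel after two steps, whereas a dilation of $\mathcal G$ detects cancellation after one. The remedy is to record time.

Let $\mathcal X_0$ be the set of state nodes with no path to an output. Delete them, and form the *unrolled graph* $\widehat{\mathcal G}$ from what remains. It has

- state nodes $(u,t)$ for $u\in\mathcal X\setminus\mathcal X_0$ and $0\le t\le n$;
- output nodes $(y,t)$ for $y\in\mathcal S$ and $1\le t\le n$;
- a link $(u,t)\to(v,t+1)$ for each remaining link $u\to v$ and each $0\le t<n$;
- a self-link at each state node $(u,t)$ with $t\ge1$.

Let $\widehat{\mathcal D}$ be the set of nodes $u$ such that $(u,0)$ lies in a minimal dilation set of $\widehat{\mathcal G}$. The corrected criterion reads:

> *A structured triple is structurally functionally observable if and only if 1) every target has a path to an output, and 2) $\mathcal T\cap\widehat{\mathcal D}=\emptyset$.*

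It is proved as Theorem 1 in Section I of the Supporting Information, with no restriction on the patterns of $A$, $C$ or $F$. In Example 1, the nodes $(x_1,0),(x_2,0),(x_3,1),(x_4,1)$ link only to $(x_3,1),(x_4,1),(x_5,2)$. They form a minimal dilation set, so both targets lie in $\widehat{\mathcal D}$.

## Discussion

For a matrix with independent entries, rank and kernel support are determined by dilations. The obstacle for dynamical systems is that the same weight recurs at every time step. The classical route around it finds a suitable family of paths and cycles, shows that this family yields observable directions, and then proves a matching upper bound on the rank [1, 7, 8].

The proof here starts from the unobservable trajectories. Differentiating one of them with respect to a weight gives a relation with one term for each time step. Unobservable trajectories die out and can be shifted in time, so these relations are triangular and their terms can be separated (Lemma 2). This replaces both the construction and the upper bound.

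Several ingredients are old:

- Apart from its self-links, $\widehat{\mathcal G}$ is essentially the dynamic graph used in [8].
- The matrix $P$ below is a variant of Rosenbrock's extended matrix, used for structural controllability in [9].
- The conclusion of Lemma 1 is classical (see [7]).
- Lemma 3 is a linear-algebra form of part of the Dulmage–Mendelsohn decomposition [10], in the spirit of Edmonds [11].
- For a single matrix, the differentiation step is the familiar tangent argument for spaces of matrices of bounded rank [12].

What we believe to be new is the use of differentiation in Lemmas 1 and 2, and the resulting proof. Our account of works other than [2, 4, 14] rests on their abstracts and on recollection. Apart from the textbook fact quoted from [13], no proof below depends on a cited result.

## Methods

**Generic weights.** Treat the free parameters of $A$ and $C$ as indeterminates. Let $\mathbb K$ be an algebraic closure of the field of real rational functions in them. By the Cayley–Hamilton theorem, the kernel of $\mathcal O$ over $\mathbb K$ is the $A$-invariant subspace
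$$\mathcal N=\{\mathbf x\in\mathbb K^{n}: CA^t\mathbf x=0\text{ for all }t\ge0\}.$$
Write $\operatorname{supp}\mathbf x$ for the set of nonzero coordinates of a vector. The support of a subspace is the union of the supports of its vectors.

A nonzero real polynomial vanishes only on a null set. Hence, at almost all real parameter values, a polynomial matrix has the same rank as it has over the rational functions or any extension field. So (1) holds for almost all realizations if the symbolic matrix $F$ annihilates $\mathcal N$, and for almost none otherwise. The parameters of $F$ are independent indeterminates over $\mathbb K$, so $F\mathbf x=0$ means that $\mathbf x$ vanishes on $\mathcal T$. Therefore
$$(A,C,F)\text{ is structurally functionally observable}\iff\mathcal T\cap\operatorname{supp}\mathcal N=\emptyset.\tag{2}$$

**Differentiation with respect to a weight.** A derivation of a field of characteristic zero extends to every algebraic extension [13, Ch. VIII, §5]. This is implicit differentiation: if $\lambda$ has minimal polynomial $p$, then $\partial\lambda=-(\partial p)(\lambda)/p'(\lambda)$, where $\partial p$ is obtained by differentiating the coefficients.

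For each link $u\to v$, the derivative $\partial=\partial/\partial M_{vu}$ is thus defined on $\mathbb K$. Apply it to vectors entrywise. The product rule and $\partial0=0$ give
$$\partial(M\mathbf x)=M\,\partial\mathbf x+[\mathbf x]_u\,\mathbf e_v,\qquad \operatorname{supp}\partial\mathbf x\subseteq\operatorname{supp}\mathbf x,\tag{3}$$
where $[\mathbf x]_u$ is a coordinate of $\mathbf x$ and $\mathbf e_v$ is a standard basis vector.

# Supporting Information

**Notation.** $\mathbb K^{\mathcal V}$ is the space of vectors supported in $\mathcal V$. The matrix $J=\begin{bmatrix}I\\0\end{bmatrix}$ has the same shape as $M$. For a set $\mathcal V$ of columns of any matrix, $\Gamma(\mathcal V)$ is the set of rows in which these columns have a nonzero entry, and dilation sets are defined as before. For $M$, this agrees with the definitions for $\mathcal G$.

## I. Structural functional observability

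**Theorem 1.** *For every structured pair $(A,C)$,*
$$\operatorname{supp}\mathcal N=\mathcal X_0\cup\widehat{\mathcal D}.$$
*Consequently, almost all realizations of a structured triple $(A,C,F)$ are functionally observable if and only if*

1. *every node of $\mathcal T$ has a path to an output;*
2. *$\mathcal T\cap\widehat{\mathcal D}=\emptyset$.*

*Proof.* By (2), it suffices to prove the first assertion.

The entries in column $u$ of $CA^t$ are sums over walks from $u$ to the outputs, and no such walk meets $\mathcal X_0$. Hence
$$\mathcal N=\mathbb K^{\mathcal X_0}\oplus\mathcal N',\tag{4}$$
where $\mathcal N'$ is the unobservable subspace of the system with $\mathcal X_0$ deleted. For the rest of this section we may therefore assume that **every state node has a path to an output**. We keep the same $n$, and use only that $n\ge|\mathcal X|$.

Define a matrix $P$, acting on sequences $\mathbf w=(\mathbf w_0,\dots,\mathbf w_n)$ of vectors in $\mathbb K^{\mathcal X}$, by
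$$(P\mathbf w)_{t+1}=M\mathbf w_t-J\mathbf w_{t+1},\qquad 0\le t<n.$$
Its columns are the state nodes of $\widehat{\mathcal G}$, and its nonzero entries are exactly the links of $\widehat{\mathcal G}$. Its kernel consists of the trajectories $(\mathbf x,A\mathbf x,\dots,A^n\mathbf x)$ with $\mathbf x\in\mathcal N$. Thus
$$\mathcal W:=\operatorname{supp}\ker P=\{(u,t):[A^t\mathbf x]_u\ne0\text{ for some }\mathbf x\in\mathcal N\}.$$

Lemma 1 below shows that these trajectories die out. Lemma 2 uses this to verify the hypothesis of Lemma 3 for $P$. Lemma 3 then shows that $\mathcal W$ is the union of the minimal dilation sets of $\widehat{\mathcal G}$. Taking $t=0$ gives $\operatorname{supp}\mathcal N=\widehat{\mathcal D}$. ∎

**Lemma 1 (Unobservable trajectories die out).** *If every state node has a path to an output, then $A^n\mathcal N=0$.*

*Proof.* Otherwise $A$ has an eigenvector $\mathbf x\in\mathcal N$ with eigenvalue $\lambda\ne0$, so that
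$$M\mathbf x=\lambda J\mathbf x.\tag{5}$$
Let $\mathcal V=\operatorname{supp}\mathbf x$. Since $\lambda\ne0$, equation (5) gives $\mathcal V\subseteq\Gamma(\mathcal V)$.

Consider the linear map
$$L(\mu,\mathbf h)=\mu J\mathbf x+(\lambda J-M)\mathbf h,\qquad(\mu,\mathbf h)\in\mathbb K\times\mathbb K^{\mathcal V}.$$
It vanishes at $(0,\mathbf x)$, so its rank is at most $|\mathcal V|$. For a link $u\to v$ with $u\in\mathcal V$, differentiate (5) with respect to $M_{vu}$. By (3),
$$[\mathbf x]_u\,\mathbf e_v=L(\partial\lambda,\partial\mathbf x).$$
So the image of $L$ contains $\mathbb K^{\Gamma(\mathcal V)}$, and $|\Gamma(\mathcal V)|\le|\mathcal V|$.

It follows that $\Gamma(\mathcal V)=\mathcal V$. No path from the nonempty set $\mathcal V$ can then reach an output, a contradiction. ∎

**Lemma 2 (Separation of time steps).** *If every state node has a path to an output, then $P(\mathbb K^{\mathcal W})=\mathbb K^{\Gamma(\mathcal W)}$.*

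*Proof.* The inclusion $\subseteq$ holds by the definition of $\Gamma$.

If $(v,t+1)\in\mathcal W$, then $[A^{t+1}\mathbf x]_v\ne0$ for some $\mathbf x\in\mathcal N$, so $(u,t)\in\mathcal W$ for some link $u\to v$. The self-links of $\widehat{\mathcal G}$ therefore add nothing to $\Gamma(\mathcal W)$. It remains to prove, for each link $u\to v$, that
$$(u,t)\in\mathcal W\ \Longrightarrow\ \mathbf e_{(v,t+1)}\in P(\mathbb K^{\mathcal W}).$$
Here $t<n$ by Lemma 1. We use strong induction on $t$.

Choose $\mathbf x\in\mathcal N$ with $[A^t\mathbf x]_u\ne0$. By Lemma 1 there is a last time $k\ge t$ at which $[A^k\mathbf x]_u\ne0$. Replacing $\mathbf x$ by $A^{k-t}\mathbf x\in\mathcal N$, we may assume that this last time is $t$.

Let $\mathbf w=(\mathbf x,A\mathbf x,\dots,A^n\mathbf x)$, and differentiate $P\mathbf w=0$ with respect to $M_{vu}$. By (3), $\partial\mathbf w\in\mathbb K^{\mathcal W}$ and
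$$\sum_{s=0}^{t}[A^s\mathbf x]_u\,\mathbf e_{(v,s+1)}=-P\,\partial\mathbf w\in P(\mathbb K^{\mathcal W}).$$
A nonzero term with $s<t$ has $(u,s)\in\mathcal W$, so it lies in $P(\mathbb K^{\mathcal W})$ by induction. Hence so does the term $s=t$, whose coefficient is nonzero. ∎

**Lemma 3 (Kernel support and minimal dilations).** *Let $Q$ be a matrix over $\mathbb K$ and let $\mathcal W=\operatorname{supp}\ker Q$. If $Q(\mathbb K^{\mathcal W})=\mathbb K^{\Gamma(\mathcal W)}$, then $\mathcal W$ is the union of the minimal dilation sets of $Q$.*

*Proof.* Let $c\in\mathcal W$. Column $c$ is a combination of other columns in $\mathcal W$, so some set of columns $\mathcal B\subseteq\mathcal W\setminus\{c\}$ is a basis of $Q(\mathbb K^{\mathcal W})$. Then
$$|\Gamma(\mathcal B\cup\{c\})|\le|\Gamma(\mathcal W)|=|\mathcal B|,$$
so $\mathcal B\cup\{c\}$ contains a minimal dilation set. The columns of a dilation set are dependent, so this set contains $c$.

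Conversely, suppose that a minimal dilation set $\mathcal V$ is not contained in $\mathcal W$. By minimality, $|\Gamma(\mathcal V\cap\mathcal W)|\ge|\mathcal V\cap\mathcal W|$. Hence
$$|\Gamma(\mathcal V)\setminus\Gamma(\mathcal W)|\le|\Gamma(\mathcal V)|-|\Gamma(\mathcal V\cap\mathcal W)|<|\mathcal V\setminus\mathcal W|.$$
With fewer equations than unknowns, we can find a nonzero $\mathbf h\in\mathbb K^{\mathcal V\setminus\mathcal W}$ such that $Q\mathbf h$ vanishes outside $\Gamma(\mathcal W)$. By hypothesis, $Q\mathbf h=Q\mathbf h'$ for some $\mathbf h'\in\mathbb K^{\mathcal W}$. Then $\mathbf h-\mathbf h'$ is a kernel vector not supported in $\mathcal W$, a contradiction. ∎

This completes the proof of Theorem 1.

## II. The corrected criterion and the related literature

**Corollary 1 (The printed criterion).** *Let $(A,C,F)$ be a structured triple.*

*(a) If almost all realizations are functionally observable, then the printed conditions hold.*

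*(b) The converse holds whenever the generic ranks satisfy*
$$\operatorname{rank}\begin{bmatrix}C\\ CA\\ A^2\end{bmatrix}=\operatorname{rank}\begin{bmatrix}C\\ A\end{bmatrix}.\tag{6}$$

*(c) Condition (6) holds if almost all realizations of $A$ are diagonalizable over $\mathbb C$. It also holds if $\mathcal G$ has no dilation set, for instance if every state node has a self-link.*

*Proof.* If $M\mathbf x=0$ and $u\to v$ is a link, then (3) gives $[\mathbf x]_u\mathbf e_v=-M\,\partial\mathbf x$, with $\partial\mathbf x$ supported in $\operatorname{supp}\ker M$. So Lemma 3 applies to $M$, and
$$\mathcal D=\operatorname{supp}\ker M.$$

(a) Both $\ker M$ and $\mathbb K^{\mathcal X_0}$ lie in $\mathcal N$. Now apply (2).

(b) The kernel of the left matrix in (6) contains $\ker M$, so (6) says that the two kernels are equal. Thus $\mathbf x\in\mathcal N$ and $A^2\mathbf x=0$ imply $A\mathbf x=0$. Splitting $\mathcal N$ into the subspaces on which $A$ is nilpotent and invertible therefore gives
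$$\mathcal N=\ker M\oplus A^n\mathcal N.$$
No link leaves $\mathcal X_0$, so the coordinates outside $\mathcal X_0$ evolve as in the system with $\mathcal X_0$ deleted. By (4) and Lemma 1, $A^n\mathcal N\subseteq\mathbb K^{\mathcal X_0}$. Hence $\operatorname{supp}\mathcal N\subseteq\mathcal D\cup\mathcal X_0$, and (2) applies.

(c) In the first case, $A$ and $A^2$ have the same generic rank. So $\ker A^2=\ker A$ over $\mathbb K$, which gives (6). In the second case, $\ker M=0$. If $\mathbf x$ is in the kernel of the left matrix in (6), then $A\mathbf x\in\ker M$. So $A\mathbf x=0$, and $\mathbf x\in\ker M$. ∎

Taking $\mathcal T=\mathcal X$ in Corollary 1 yields Lin's theorem.

*Remark 1.* Self-links at the targets alone, a hypothesis used in [2] and [14], do not make the printed conditions sufficient. In Example 1, add self-links at $x_1$ and $x_2$, and two new nodes with links $x_6\to x_1$ and $x_7\to x_2$. We still have $\mathcal D=\{x_3,x_4\}$. For any nonzero weights, put $\alpha=a_{54}a_{42}$ and $\beta=-a_{53}a_{31}$. The vector
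$$\mathbf x=(\alpha,\ \beta,\ 0,\ 0,\ 0,\ -a_{11}\alpha/a_{16},\ -a_{22}\beta/a_{27})^{\mathsf T}$$
satisfies $C\mathbf x=CA\mathbf x=0$ and $A^2\mathbf x=0$. It is unobservable and is nonzero on both targets.

Finally, we recover the criterion in its linking form. A *linking* is a family of node-disjoint paths in $\widehat{\mathcal G}$ from nodes at time 0 to output nodes. Its size is the number of paths.

**Corollary 2 (Poljak [8]; Zhang, Fernando and Darouach [3]).** *The generic rank of $\mathcal O$ is the maximum size of a linking. A structured triple is structurally functionally observable if and only if, for each $u\in\mathcal T$, every maximum linking has a path starting at $(u,0)$.*

*Proof.* Nodes of $\mathcal X_0$ lie in $\operatorname{supp}\mathcal N$, start no path and do not affect $\operatorname{rank}\mathcal O$. So we may delete them. Use $P$ and $\mathcal W$ from Section I, and let $\mathcal R$ be the set of columns outside $\mathcal W$. These columns occur in no linear dependence, so Lemma 2 gives
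$$\operatorname{rank}P=|\mathcal R|+|\Gamma(\mathcal W)|.$$
Since $\dim\ker P=\dim\mathcal N$, we also have $\operatorname{rank}P=n|\mathcal X|+\operatorname{rank}\mathcal O$.

A *matching* is a set of links of $\widehat{\mathcal G}$ with distinct tails and distinct heads. Every link has its tail in $\mathcal R$ or its head in $\Gamma(\mathcal W)$. So a matching has at most $\operatorname{rank}P$ links, and equality forces every node of $\mathcal R$ to be a tail. Conversely, a nonzero minor of order $\operatorname{rank}P$ supplies a matching of that size, and the minor can be chosen to avoid any one column of $\mathcal W$. Thus maximum matchings have $n|\mathcal X|+\operatorname{rank}\mathcal O$ links, and $(u,0)$ is a tail in all of them exactly when $u\notin\operatorname{supp}\mathcal N$.

A linking of size $k$, together with the self-links at the nodes it does not visit, is a matching with $n|\mathcal X|+k$ links. Its tails at time 0 are the starting nodes of the linking.

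Conversely, take a matching with $n|\mathcal X|+k$ links and $a$ tails at time 0. Exactly $a-k$ state nodes at positive times are not tails. Follow the matching from the $a$ initial tails. A node once entered is already a head, so no self-link is used, and we obtain $a$ disjoint paths. At most $a-k$ of them stop at state nodes, so at least $k$ reach outputs.

The maximum size of a linking is therefore $\operatorname{rank}\mathcal O$. Moreover, some maximum linking omits $(u,0)$ exactly when some maximum matching does. Now apply (2). ∎
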